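# Capacity of the discretized nonlinear fiber channel with fixed average power and average bandwidth of the input signal at large signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fiber channel described by the nonlinear Schrödinger equation with distributed Gaussian noise on a periodic time grid. The input is restricted only by its average power $P$ and its average (root-mean-square) bandwidth $W_X$. We let the signal-to-noise ratio $R_{sn}$ tend to infinity at fixed dimensionless nonlinearity $\gamma LP$ and fixed, suitably scaled, dispersion, and then we refine the grid. We prove that in this limit the capacity per unit time is $c_0W_XR_{sn}^{1/3}$, and we find $c_0$ for all values of both parameters. At zero dispersion the Kerr nonlinearity multiplies the capacity of the linear channel by an explicit factor greater than one, equal to $(9/8)^{1/3}$ for $\gamma LP\ge3$. We calculate the first dispersion correction for $\gamma LP<3$ and show that for $\gamma LP>3$ the constant $c_0$ is not differentiable at zero dispersion. The gain over the linear channel is bounded for normal dispersion. For the best anomalous dispersion it grows as $(\gamma LP)^{1/3}$.

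## 1 Introduction

The capacity of a linear channel with Gaussian noise grows as the logarithm of the signal-to-noise ratio (SNR) when the number of degrees of freedom is fixed [1]. For an optical fiber one wants to know how the Kerr effect changes the linear answer. The standard model is the nonlinear Schrödinger equation (NLSE)

$$\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta(z,t),\qquad 0\le z\le L. \tag{1}$$

Here $\gamma\ge0$ is the Kerr nonlinearity, $\beta$ is the second dispersion (normal for $\beta>0$, anomalous for $\beta<0$), and $\eta$ is Gaussian noise of power $Q$ per unit length and unit frequency.

Large-SNR calculations for this model have found a nonlinear penalty. At zero dispersion a sample $X$ loses $\frac12\ln(1+\mu^2/3)$ nats, where $\mu=\gamma L|X|^2$ [2]. The channel with dispersion was treated perturbatively in $\gamma$ in [3, 4]. Reznichenko and Guba [5] kept $\gamma$ arbitrary and calculated the first correction in $\beta$. Yousefi, Kramer and Kschischang [6] proved that the linear capacity cannot be exceeded if the input may occupy the whole band of the discretized channel.

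Nonlinearity is known to help in some other settings. Examples are in-line regenerators [7] and the conversion of amplitude modulation into frequency modulation in a dispersion-free fiber [8, Appendix G]. In [9] it was proposed to raise the capacity of a link by amplifying weak modulation sidebands with the modulation instability. The same mechanism appears in Section 5.3 below.

Our question comes from the class of input signals introduced in [5]. It is specified by two numbers, the average power $P$ and the average bandwidth $W_X$. The mutual information in [5] is calculated for a fixed number of receiver samples, each of them resolved above the noise. However, $W_X$ is a second moment of the spectrum, and it allows weak components at arbitrarily high frequencies. The transmitter can therefore choose the number of degrees of freedom. What is the capacity of this class of signals, and does the nonlinear penalty survive? Second-moment bandwidth constraints have been studied for linear Gaussian and Poisson channels [10, 11], but we know of no answer for the channel (1).

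We find that the penalty turns into a gain. At zero dispersion the reason can be seen from the two eigenvalues $\alpha_{1,2}$ of the inverse noise covariance, which are used in [5] to define the receiver. With a fixed number of resolved samples only the product $\alpha_1\alpha_2\le1$ matters. With a fixed average bandwidth each quadrature occupies its own band, of width proportional to $\sqrt{\alpha_i}$, and it turns out that $\sqrt{\alpha_1}+\sqrt{\alpha_2}\ge2$. Our general formula involves no expansion in the nonlinearity or in the dispersion. The main part of its proof is an upper bound valid for every admissible input distribution.

Section 2 describes the model and the order of limits. In Section 3 we consider the output for a slowly varying input. Section 4 contains the capacity formula, which is evaluated in Section 5. The proofs for these three sections are given in Appendices A, B and C.

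## 2 Model of the channel

### 2.1 Propagation of the signal

As in [5], the noise bandwidth $W'$ serves as an ultraviolet cutoff. We impose it by a time grid with step $\delta_t=2\pi/W'$, $M$ points and duration $T=M\delta_t$. The boundary conditions are periodic. Eq. (1) becomes

$$\partial_z\psi_j+i\beta\,\frac{\psi_{j+1}-2\psi_j+\psi_{j-1}}{\delta_t^2}-i\gamma|\psi_j|^2\psi_j=\eta_j,\qquad \langle\eta_j(z)\bar\eta_l(z')\rangle=\frac{Q}{\delta_t}\delta_{jl}\delta(z-z'), \tag{2}$$

with $\psi(0)=X$. The noise is circular Gaussian and independent of $X$. Angular brackets denote expectation.

### 2.2 Receiver model

The receiver observes all samples of $Y=\psi(L)$, so our upper bound covers any filtering of the output. The lower bound uses only the harmonics of $Y$ at the frequencies occupied by the input.

### 2.3 Input signal

We admit every input distribution with

$$\frac1M\sum_j\langle|X_j|^2\rangle\le P,\qquad \frac1M\sum_j\frac{\langle|X_{j+1}-X_j|^2\rangle}{\delta_t^2}\le PW_X^2 . \tag{3}$$

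The capacity in nats per unit time is $\mathcal C=T^{-1}\sup I(X;Y)$, where $I$ is the mutual information. We introduce

$$R_{sn}=\frac{P}{QLW_X},\qquad W_*=W_XR_{sn}^{1/3},\qquad \tilde\gamma=\gamma LP,\qquad \tilde\beta=\beta LW_*^2,\qquad h=\delta_tW_* . \tag{4}$$

The frequency $W_*$ is the scale at which the optimal spectrum falls to the noise level. By the large-SNR limit we mean

$$R_{sn}\to\infty,\qquad M/\ln R_{sn}\to\infty,\qquad \tilde\gamma,\ \tilde\beta,\ h\ \text{ fixed}. \tag{5}$$

The condition on $M$ holds whenever $TW_X$ is bounded below by a positive constant. After the limit (5) we let $h\to0$, so the hierarchy of bandwidths is $W_X\ll W_*\ll W'$. Since $\beta LW_X^2=\tilde\beta R_{sn}^{-2/3}\to0$, the dispersion is small on the scale of the input bandwidth, as in [5].

In [5] the relations (3) are equalities. This does not change the limit: the unused part of both budgets can be spent on one additional signal, sent with probability $\delta_t^2W_X^2\to0$.

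From now on we measure $z$ in units of $L$ and $\psi$ in units of $\sqrt P$. Eqs. (2) and (3) become

$$d\psi_j=\big[i\tilde\beta(\mathcal D\psi)_j+\mathcal N(\psi_j)\big]dz+\sigma\,dB_j,\qquad 0\le z\le1, \tag{6}$$

$$\sum_j\langle|X_j|^2\rangle\le M,\qquad \sum_j\frac{\langle|X_{j+1}-X_j|^2\rangle}{h^2}\le Mh\,\sigma^2 . \tag{7}$$

Here $(\mathcal D\psi)_j=(2\psi_j-\psi_{j-1}-\psi_{j+1})/h^2$, $\mathcal N(\psi)=i\tilde\gamma|\psi|^2\psi$ and $\sigma^2=h^{-1}R_{sn}^{-2/3}\to0$. The $B_j$ are independent complex Brownian motions with $\langle|B_j(z)|^2\rangle=z$. The drift in eq. (6) is smooth and conserves $\sum_j|\psi_j|^2$, so the solution exists and is unique. Note that $TW_*=Mh$.

## 3 Output signal for a slowly varying input

In the absence of noise a constant input $a$ propagates as $\Phi_a(z)=ae^{i\mu z}$, where $\mu=\tilde\gamma|a|^2$. We measure the distance between an input and this constant near the point $j$ by

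$$\rho_j(a)=\sum_l2^{-|j-l|}|X_l-a|,$$

where $|j-l|$ is the distance on the periodic grid.

**Lemma 1.** *Let $K\ge0$ and $q\ge1$. For every deterministic input $X$, every $j$ and every $|a|\le K$,*

$$\Big\langle\sup_z|\psi_j(z)-\Phi_a(z)|^q\Big\rangle^{1/q}\le C\,\big(\rho_j(a)+\sigma\big),$$

*where $C$ depends only on $K,q,\tilde\gamma,\tilde\beta,h$.*

Put $\psi=\Phi_a+\sigma e^{i(\mu z+\arg a)}u$ and linearize eq. (6):

$$du=\big[i\tilde\beta\mathcal Du+2i\mu\operatorname{Re}u\big]dz+dB. \tag{8}$$

The phase factor has been absorbed into $B$. This is the usual description of parametric gain on a continuous wave [12]. We expand $u$ in a real orthonormal eigenbasis of $\mathcal D$. The eigenvalues are

$$\nu_h(\omega)=\frac4{h^2}\sin^2\frac{h\omega}2,\qquad \omega\in\frac{2\pi}{Mh}\mathbb Z,\quad -\frac\pi h<\omega\le\frac\pi h .$$

Each coefficient, regarded as a real two-component vector, satisfies

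$$e^{-A}u(1)=u(0)+\int_0^1e^{-zA}dB,\qquad A=\begin{pmatrix}0&-k\\k+2\mu&0\end{pmatrix},\qquad k=\tilde\beta\nu_h(\omega). \tag{9}$$

The noise term has covariance $\Sigma/2$, where $\Sigma=\int_0^1e^{-zA}e^{-zA^{T}}dz$. We denote the eigenvalues of $\Sigma^{-1}$ by $\alpha_1(\mu,k)\le\alpha_2(\mu,k)$.

**Lemma 2.** *With $\Omega^2=k(k+2\mu)$ one has*

$$\operatorname{tr}\Sigma=2+\frac{2\mu^2}{\Omega^2}\Big(1-\frac{\sin2\Omega}{2\Omega}\Big),\qquad \det\Sigma=1+\frac{\mu^2}{\Omega^2}\Big(1-\frac{\sin^2\Omega}{\Omega^2}\Big). \tag{10}$$

*Moreover:*

*(i) $\alpha_1\le1$ and $\alpha_2\le1+2\mu$;*

*(ii) $\alpha_2\le4$ if $\Omega^2\ge0$;*

*(iii) if $\Omega^2=-g^2$ and $g\to+\infty$, then $\alpha_2/g\to2$ uniformly in $\mu$.*

At $k=0$ eq. (10) gives the eigenvalues of [5],

$$\alpha_{1,2}=\frac{3+2\mu^2\mp\mu\sqrt{9+4\mu^2}}{3+\mu^2}.$$

It also gives, at $k=0$,

$$\partial_k\ln\det\Sigma=-\frac{4\mu^3}{15(3+\mu^2)},\qquad \partial_k\operatorname{tr}\Sigma=6\,\partial_k\det\Sigma . \tag{11}$$

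The first expression coincides with the combination $b_8+b_9$ obtained there from the path integral.

## 4 Capacity

A real Gaussian channel with signal variance $S$ and noise variance $1/(2\alpha)$ carries $\frac12\ln(1+2\alpha S)$ nats. At the eigenvalue $\nu$ it uses the amount $\nu S$ of the bandwidth budget. For a Lagrange multiplier $\lambda>0$, water-filling [1] gives

$$\max_{S\ge0}\Big\{\tfrac12\ln(1+2\alpha S)-\lambda\nu S\Big\}=\tfrac12\,w\Big(\frac{\alpha}{\lambda\nu}\Big),\qquad S_{\rm opt}=\frac12\Big(\frac1{\lambda\nu}-\frac1\alpha\Big)_+ . \tag{12}$$

Here $w(x)=\ln x-1+1/x$ for $x\ge1$ and $w(x)=0$ for $x\le1$. Direct integration shows that

$$\int_{-\infty}^{\infty}\frac{d\omega}{2\pi}\,w\Big(\frac{t}{\omega^2}\Big)=\frac{4\sqrt t}{3\pi}. \tag{13}$$

We define

$$\Psi_h(\mu,\lambda)=\frac12\sum_{i=1,2}\int_{-\pi/h}^{\pi/h}\frac{d\omega}{2\pi}\;w\!\left(\frac{\alpha_i\big(\mu,\tilde\beta\nu_h(\omega)\big)}{\lambda\,\nu_h(\omega)}\right). \tag{14}$$

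For $h=0$ the integral runs over the whole line and $\nu_0=\omega^2$.

For a function $f(\mu)$ we denote by $\hat f(\tilde\gamma)$ the supremum of $\langle f(\mu)\rangle$ over random variables $\mu\ge0$ with finitely many values and $\langle\mu\rangle\le\tilde\gamma$. Thus $\hat f$ is the least non-decreasing concave majorant of $f$.

**Theorem 1.** *Let $\tilde\gamma\ge0$, $\tilde\beta\in\mathbb R$ and $h>0$. In the limit (5),*

$$\frac{\mathcal C}{W_XR_{sn}^{1/3}}\longrightarrow c_h(\tilde\gamma,\tilde\beta)=\inf_{\lambda>0}\big\{\lambda+\hat\Psi_h(\tilde\gamma,\lambda)\big\}. \tag{15}$$

*As $h\to0$, $c_h$ tends to the finite constant $c_0$ given by the same formula with $h=0$.*

The proof is given in Appendix B. The capacity is approached by a strong carrier, whose level may be random, with a weak Gaussian modulation. The two quadratures of the modulation have the spectra (12).

For the upper bound we use the fact that the constraint (7) makes any input almost constant on most short blocks. On these blocks we propagate most of the noise back to $z=0$ and give the result to the receiver. We then show that the true output adds almost no further information.

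Lemma 2(i), eq. (13) and the inequality $\nu_h\ge4\omega^2/\pi^2$ give a bound that we use repeatedly:

$$0\le\Psi_h(\mu,\lambda)\le\tfrac23\sqrt{(1+2\mu)/\lambda}. \tag{16}$$

## 5 Dependence of the capacity on the nonlinearity and the dispersion

All statements in this section concern $c_0$. Limits in $\tilde\gamma$ and $\tilde\beta$ are therefore taken after the two limits of Theorem 1. We use the identity

$$\min_{\lambda>0}\Big\{\lambda+\frac{4x}{3\pi\sqrt\lambda}\Big\}=c_{\rm lin}\,x^{2/3},\qquad c_{\rm lin}=\Big(\frac{12}{\pi^2}\Big)^{1/3}, \tag{17}$$

where the minimum is attained at $\lambda^{3/2}=2x/(3\pi)$. For the linear channel $\alpha_1=\alpha_2=1$, so $c_0(0,\tilde\beta)=c_{\rm lin}$.

### 5.1 Zero dispersion

At $\tilde\beta=0$, eqs. (10) and (13) give $\Psi_0=4F(\mu)/(3\pi\sqrt\lambda)$, where

$$F(\mu)=\frac{\sqrt{\alpha_1}+\sqrt{\alpha_2}}2=\sqrt{1+\frac{r(1-r)}2},\qquad r=\Big(1+\frac{\mu^2}3\Big)^{-1/2}. \tag{18}$$

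Thus $F>1$ for all $\mu>0$. Its maximum $\sqrt{9/8}$ is reached at $\mu=3$.

**Theorem 2.** *The equation $\mu F'(\mu)=F(\mu)-1$ has a unique root $\mu_0$ in $(0,3)$, and*

$$c_0(\tilde\gamma,0)=c_{\rm lin}\,\hat F(\tilde\gamma)^{2/3},\qquad \hat F(\tilde\gamma)=\begin{cases}1+F'(\mu_0)\,\tilde\gamma,&0\le\tilde\gamma\le\mu_0,\\ F(\tilde\gamma),&\mu_0\le\tilde\gamma\le3,\\ \sqrt{9/8},&\tilde\gamma\ge3.\end{cases}$$

Numerically, $\mu_0\approx1.36$ and $F'(\mu_0)\approx0.030$. The three lines correspond to three regimes. In the first, the carrier has the level $\mu_0$ with probability $\tilde\gamma/\mu_0$ and is otherwise absent. The gain is then of first order in $\tilde\gamma$, although $F(\mu)-1$ is of second order in $\mu$. In the second regime the carrier is always present and takes all the power. In the third it stays at $\mu=3$.

The inputs constructed in Appendix B occupy only the frequencies with $\lambda\nu_h<\alpha_2\le4$. By eq. (17), as $h\to0$ these satisfy $|\omega|\le2(3\pi/2)^{1/3}+o(1)$. Hence at zero dispersion a receiver of bandwidth $W_d=7W_*$ is sufficient.

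### 5.2 The first correction in the dispersion

With $r$ as in eq. (18), define

$$G(\mu)=\frac{2\mu^3\,(8+2r+5r^2+2r^3-4r^4)}{15\,(3+\mu^2)\,F(\mu)}. \tag{19}$$

This function is positive for $\mu>0$.

**Theorem 3.** *(a) Let $0<\tilde\gamma<3$ and $\mu_*=\max(\tilde\gamma,\mu_0)$. As $\tilde\beta\to0$,*

$$c_0(\tilde\gamma,\tilde\beta)=c_0(\tilde\gamma,0)-\tilde\beta\,\frac{\tilde\gamma\,G(\mu_*)}{10\,\mu_*\hat F(\tilde\gamma)}+o(\tilde\beta).$$

*(b) Let $\tilde\gamma\ge3$. As $\tilde\beta\to0^+$,*

$$c_0(\tilde\gamma,\tilde\beta)=\Big(\frac{27}{2\pi^2}\Big)^{1/3}-\frac{41}{150}\,\tilde\beta+o(\tilde\beta).$$

*(c) For $\tilde\gamma>3$ the function $c_0(\tilde\gamma,\cdot)$ is not differentiable at $\tilde\beta=0$.*

Thus small normal dispersion lowers the capacity. The correction found in [5] for a wide receiver has the opposite sign. The two results concern different quantities. The wide-receiver term of [5] follows the product $\alpha_1\alpha_2$, which increases with $k$. The capacity is governed mainly by $\alpha_2$, which decreases.

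Part (c) comes from the power that is left unused at zero dispersion. With anomalous dispersion it can be spent on rare carriers with $\mu\sim1/|\tilde\beta|$, for which the modulation instability is not a small effect.

### 5.3 Large nonlinearity

**Theorem 4.** *(a) For all $\tilde\gamma\ge0$ and $\tilde\beta\in\mathbb R$,*

$$1\le\frac{c_0}{c_{\rm lin}}\le\Big(\frac{1+\sqrt{1+2\tilde\gamma}}2\Big)^{2/3}.$$

*If $\tilde\beta\ge0$, then also $c_0/c_{\rm lin}\le(3/2)^{2/3}$.*

*(b) Let $\tilde\gamma\to\infty$ and $\tilde\beta\to-\infty$ with $y=4\pi|\tilde\beta|^{3/2}(2\tilde\gamma)^{-1/2}$ fixed. Then*

$$\frac{c_0}{c_{\rm lin}}=\Big(\frac{\tilde\gamma}{12\,y}\Big)^{1/3}\operatorname{arccosh}(1+y)\,\big(1+o(1)\big).$$

At $y=5.5$ the gain in (b) is about $0.63\,\tilde\gamma^{1/3}$, while the upper bound in (a) behaves as $0.79\,\tilde\gamma^{1/3}$. Hence $\tilde\gamma^{1/3}$ is the exact order of the largest gain. In the original units the leading term in (b) reads

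$$c_0W_*\simeq\frac1{2\pi}\sqrt{\frac{2\gamma P}{|\beta|}}\;\operatorname{arccosh}\left(1+\frac{4\pi W_X^2}{Q}\sqrt{\frac{|\beta|^3P}{2\gamma}}\right).$$

The length $L$ has dropped out. The instability amplifies the modulation near the beginning of the fiber, so the noise added later does not contribute at this order.

## 6 Conclusion

We have found the large-SNR capacity of the discretized NLSE channel for inputs with given average power and average bandwidth. It obeys a cube-root law, with the constant (15) for arbitrary $\tilde\gamma$ and $\tilde\beta$. In this regime the Kerr nonlinearity multiplies the capacity of the linear channel by a factor which is at least one. The factor is explicit at zero dispersion, bounded for normal dispersion and unbounded for anomalous dispersion. This agrees with the bound of [6], which compares channels without a bandwidth constraint on the input.

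The noise tends to zero first in all our results, and the cutoff is removed afterwards. We have not estimated the rate of convergence, and we make no statement about the limit $P\to\infty$ for a fixed fiber with fixed noise.

## Appendix A

**Proof of Lemma 1.** Put $\vartheta_l=\tilde\gamma\int_0^z|\psi_l|^2dz'$ and $\chi_l=e^{-i\vartheta_l}\psi_l$. Since $\mathcal D$ annihilates constants,

$$d\chi_l=i\tilde\beta e^{-i\vartheta_l}\big(\mathcal D(\psi-\Phi_a)\big)_l\,dz+\sigma\,d\tilde B_l .$$

By Lévy's theorem $\tilde B_l=\int e^{-i\vartheta_l}dB_l$ is again a complex Brownian motion. Hence the moments of $\zeta_l=\sup_z|\tilde B_l|$ are finite absolute constants.

Let $m_l(z)=\sup_{z'\le z}|\chi_l(z')-a|$. Then $|\vartheta_l-\mu z|\le\tilde\gamma m_l(m_l+2K)$, and so

$$|\psi_l-\Phi_a|\le m_l+K\min\{2,\ \tilde\gamma m_l(m_l+2K)\}\le\Lambda m_l,\qquad \Lambda=1+K\big(\sqrt{2\tilde\gamma}+2\tilde\gamma K\big).$$

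With $b=|\tilde\beta|/h^2$ we obtain the linear inequality

$$m_l(z)\le|X_l-a|+\sigma\zeta_l+b\Lambda\int_0^z(m_{l-1}+2m_l+m_{l+1})\,dz' .$$

We multiply it by $2^{-|j-l|}$, sum over $l$ and apply Gronwall's inequality:

$$m_j(1)\le e^{6b\Lambda}\Big(\rho_j(a)+\sigma\sum_l2^{-|j-l|}\zeta_l\Big).$$

Minkowski's inequality completes the proof. ∎

**Proof of Lemma 2.** Since $A^2=-\Omega^2$, we have $e^{-zA}=\cos\Omega z-A\,\Omega^{-1}\sin\Omega z$. Write $\operatorname{sinc}x=x^{-1}\sin x$ and

$$s=\int_0^1\frac{\sin^2\Omega z}{\Omega^2}\,dz=\frac{1-\operatorname{sinc}2\Omega}{2\Omega^2}.$$

Then

$$\Sigma=\mathbf 1+\mu\begin{pmatrix}-2ks&-\operatorname{sinc}^2\Omega\\-\operatorname{sinc}^2\Omega&2(k+2\mu)s\end{pmatrix}, \tag{20}$$

which gives eq. (10).

(i) From $\operatorname{tr}\Sigma=2+4\mu^2s\ge2$ we get $\alpha_1\le1$. The symmetric part of $A$ has eigenvalues $\pm\mu$, so the singular values of $e^{\pm zA}$ lie between $e^{-\mu z}$ and $e^{\mu z}$. Hence $\Sigma\ge\int_0^1e^{-2\mu z}dz\ge(1+2\mu)^{-1}$.

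(ii) For real $\Omega$, the Cauchy–Schwarz inequality for $\int_0^1\cos\Omega z\,dz$ reads $2\operatorname{sinc}^2\Omega\le1+\operatorname{sinc}2\Omega$. By eq. (10) it implies $\operatorname{tr}\Sigma\le4\det\Sigma$, that is, $\alpha_1+\alpha_2\le4$.

(iii) Here $g\le\mu$. Eq. (10) gives $\operatorname{tr}\Sigma\sim\mu^2e^{2g}/(2g^3)$ and $\det\Sigma\sim\mu^2e^{2g}/(4g^4)$, uniformly in $\mu$. Thus $\alpha_1+\alpha_2\sim2g$, while $\alpha_1\le1$. ∎

## Appendix B

In this appendix we prove Theorem 1. We may assume $\sigma\le1$.

### B.1 Lower bound

Fix $a\ge0$, put $\mu=\tilde\gamma a^2$, and choose continuous even functions $S_1,S_2\ge0$ on $[-\pi/h,\pi/h]$. Constants in this subsection may depend on these data, but not on $M$ or $\sigma$.

We take $X=a+\sigma\xi$. Expand $\xi$ in the real eigenbasis of $\mathcal D$, and expand each coefficient in an orthonormal eigenbasis of the corresponding matrix $\Sigma$. We choose the resulting $2M$ real coordinates $\xi_p$ to be independent centered Gaussians with variances $S_p=S_i(\omega)$. The corresponding eigenvalue of $\Sigma^{-1}$ is denoted by $\alpha_p$.

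The samples of $\xi$ have bounded variance. By Lemma 1, every moment of $u_j(z)$ is therefore bounded uniformly in $j,z,M,\sigma$. The drift omitted in eq. (8) is at most $C\sigma(|u_j|^2+|u_j|^3)$ at the point $j$, and the linear propagator has norm at most $e^\mu$. By eq. (9) the receiver can thus compute from $Y$ the numbers

$$\xi_p+Z_p+\Delta_p,\qquad \sum_p\langle\Delta_p^2\rangle\le CM\sigma^2,$$

where $Z_p$ is a centered Gaussian of variance $1/(2\alpha_p)$, independent of $\xi$.

We estimate $\xi_p$ by multiplying this number by $2\alpha_pS_p/(1+2\alpha_pS_p)$. The root-mean-square error is at most

$$\sqrt{\frac{S_p}{1+2\alpha_pS_p}}\,\Big(1+\sqrt{2\alpha_p\langle\Delta_p^2\rangle}\Big).$$

Independence of the $\xi_p$, the Gaussian bound on the entropy of the error and the Cauchy–Schwarz inequality give

$$I(X;Y)\ge\sum_pI(\xi_p;Y)\ge\sum_p\tfrac12\ln(1+2\alpha_pS_p)-CM\sigma .$$

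In the limit (5) this input uses the following fractions of the two budgets (7):

$$a^2\quad\text{(power)},\qquad \sum_i\int\frac{d\omega}{2\pi}\,\nu_hS_i\quad\text{(cost)}.$$

Its information divided by $Mh$ is asymptotically at least the rate $\frac12\sum_i\int\frac{d\omega}{2\pi}\ln(1+2\alpha_iS_i)$.

Mutual information is concave in the input distribution, so a finite mixture of such inputs attains at least the mean rate. Let $\mathcal R(x)$ be the supremum of the mean rate over finite mixtures with mean power at most $1$ and mean cost at most $x$. A small admixture of the zero signal makes both constraints strict. Therefore $\liminf\mathcal C/W_*\ge\mathcal R(1)$.

The function $\mathcal R$ is concave, non-decreasing and unbounded, and it is finite by eqs. (12) and (16). It thus has a supporting line at $x=1$ with a slope $\lambda>0$, and

$$\mathcal R(1)=\lambda+\sup_x\big[\mathcal R(x)-\lambda x\big]=\lambda+\hat\Psi_h(\tilde\gamma,\lambda)\ge c_h .$$

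The second equality follows from eq. (12), if $S_{\rm opt}$ is truncated at a level that tends to infinity.

### B.2 Upper bound

Let $X$ have any distribution satisfying (7). Fix $\lambda>0$, $0<\epsilon<1$, $K\ge1$ and an integer $n\ge2$. Constants $C$ depend only on $\tilde\gamma,\tilde\beta,h,\lambda$, and constants $C_K$ depend also on $K$. The symbol $o(1)$ refers to the limit (5) at fixed $n,K,\epsilon$. All estimates are uniform in the input distribution.

**Step 1: good and bad blocks.** Cut the grid into consecutive blocks with lengths between $n$ and $2n$. Let $[x]$ be a nearest point to $x$ in the lattice $\sigma\mathbb Z[i]$. To a block with first point $j_0$ we assign the level $a=[X_{j_0}]$. We write $a_j$ for the level of the block containing $j$.

By (7), $\sum_j\langle|X_{j+l}-X_j|^2\rangle\le Cl^2M\sigma^2$ for every $l$. Minkowski's inequality then gives $\sum_j\langle\rho_j(X_j)^2\rangle\le CM\sigma^2$. Summing increments inside each block gives $\sum_j\langle|X_j-a_j|^2\rangle\le Cn^2M\sigma^2$. Since $\rho_j(a_j)\le\rho_j(X_j)+3|X_j-a_j|$, we obtain

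$$\sum_j\langle\rho_j(a_j)^2\rangle\le Cn^2M\sigma^2,\qquad \sum_j\langle|a_j|^2\rangle\le M(1+o(1)). \tag{21}$$

Also, $\sum_j\langle\rho_j(0)^2\rangle\le9M$.

Call a block and its points *good* if $|a|\le K$ and $\rho_j(a)\le\sqrt\sigma$ for all its points $j$. Otherwise call them *bad*. By (21) and Markov's inequality, the expected fraction $f$ of bad points satisfies

$$f\le K^{-2}+o(1). \tag{22}$$

**Step 2: side information.** At a bad point put $N_j=\lceil1+\rho_j(0)^2\rceil$, and let $U_j$ be a nearest point to $X_j$ in $(\sigma/N_j)\mathbb Z[i]$. Let $V$ consist of the level and the type of every block, together with $[X_j]$, $N_j$ and $U_j$ at all bad points. It is a discrete function of $X$.

We bound its entropy by the mean length of a description. An element $m\in\mathbb Z[i]$ can be described with $C+2\ln(1+|m|^2)$ nats, because $\sum_m(1+|m|^2)^{-2}<\infty$.

- The first level costs at most $C+2\ln(1+M/\sigma^2)$ on average. This is $o(M)$ by (5).
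- The other levels are described by successive differences divided by $\sigma$. Their mean square, averaged over the blocks, is at most $Cn^2$. By Jensen's inequality they cost, together with the types, at most $CMn^{-1}\ln n$.
- At a bad point we describe $N_j$, $N_j(U_j-[X_j])/\sigma$ and, unless the point is first in its block, $([X_j]-[X_{j-1}])/\sigma$. This costs at most $C\big(1+\rho_j(0)+|X_j-X_{j-1}|/\sigma\big)$. By the Cauchy–Schwarz inequality the mean total is at most $CM\sqrt f$.

Hence

$$H(V)\le CM\Big(\frac{\ln n}n+\sqrt f\Big)+o(M). \tag{23}$$

**Step 3: an auxiliary output.** Let $B'$ and $B''$ be independent copies of $B$, independent of $X$. We realize the noise as $B_j=\sqrt{1-\epsilon}\,B'_j+\sqrt\epsilon\,B''_j$ at good points and as $B_j=B''_j$ at bad points. The law of $Y$ given $X$ is unchanged.

For a block $\mathcal B$ let $\mathcal D_{\mathcal B}$ be the matrix of the quadratic form $h^{-2}\sum|X_{j+1}-X_j|^2$, summed over neighbors inside $\mathcal B$. If the block has $m$ points, the eigenvalues are $\nu_h(\pi q/(mh))$, $0\le q<m$. The eigenvector with $q=0$ is constant.

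On a good block we define $v(z)$, path by path, by the linear equation with a terminal condition

$$dv=\big[i\tilde\beta\mathcal D_{\mathcal B}v+\mathcal N'(\Phi_a)v\big]dz-\sqrt{1-\epsilon}\,dB',\qquad v(1)=0. \tag{24}$$

Here $\mathcal N'$ is the real-linear derivative of $\mathcal N$. The propagator of this equation has norm at most $e^\mu$, where $\mu=\tilde\gamma|a|^2$. Given $X$, each $v_j(z)$ is therefore a centered Gaussian with variance at most $e^{2\tilde\gamma K^2}$.

At a bad point we put $v_j(z)=(1-z)(U_j-X_j)/\sigma$, so that $|v_j|\le1/N_j$. Finally, let $U=X+\sigma v(0)$, which agrees with the earlier definition at bad points. The chain rule gives

$$I(X;Y)\le H(V)+I(X;U|V)+I(X;Y|U,V). \tag{25}$$

**Step 4: the Gaussian term.** Given $V$, the bad coordinates of $U$ are known. On the good blocks $v(0)$ is Gaussian and independent of $X$. Rotate each good block by $-\arg a$ and diagonalize as in Section 3, with $\mathcal D_{\mathcal B}$ in place of $\mathcal D$. The map $(X-a)/\sigma\mapsto(U-a)/\sigma$ becomes a set of parallel real channels with independent noises of variances $(1-\epsilon)/(2\alpha)$.

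A channel whose input has conditional second moment $S$ carries at most $\frac12\ln(1+2\alpha S)-\frac12\ln(1-\epsilon)$. For the constant modes we have $\alpha\le4$, and the mean of $S$ over $V$ and over the blocks is at most $Cn^3$ by Step 1. Their terms $\frac12\ln(1+2\alpha S)$ therefore sum to at most $CMn^{-1}\ln n$.

For the other modes we use eq. (12). By (7), the terms $\lambda\nu S$ have mean total at most $\lambda Mh$. On a block of $m$ points, the terms $\frac12w$ form a Riemann sum for $mh\Psi_h(\mu,\lambda)$. The integrand is continuous in $(\mu,\omega)$ for $\omega\ne0$ and is bounded by $C_K(1+|\ln|\omega||)$. Hence this sum is at most $mh(\Psi_h+\tau_{n,K})$ for all $\mu\le\tilde\gamma K^2$, where $\tau_{n,K}\to0$ as $n\to\infty$.

Assign $\mu=0$ to bad points. By (21), the mean of $\mu$ over $X$ and over the grid is at most $\tilde\gamma(1+o(1))$. Since $\hat\Psi_h$ is concave and non-negative, the mean of $\Psi_h$ is at most $\hat\Psi_h(\tilde\gamma,\lambda)+o(1)$. Thus

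$$\frac{I(X;U|V)}{Mh}\le\lambda+\hat\Psi_h(\tilde\gamma,\lambda)+\tau_{n,K}+C\frac{\ln n}n-\frac{\ln(1-\epsilon)}h+o(1). \tag{26}$$

**Step 5: the remaining term.** The process $\tilde\psi=\psi+\sigma v$ starts at $U$ and ends at $Y$. The noise $B'$ cancels in its equation:

$$d\tilde\psi_j=\big[i\tilde\beta(\mathcal D\tilde\psi)_j+\mathcal N(\tilde\psi_j)+\sigma\Delta_j\big]dz+\sigma\kappa_j\,dB''_j . \tag{27}$$

Here $\kappa_j=\sqrt\epsilon$ at good points and $\kappa_j=1$ at bad points. We now estimate the residual $\Delta_j$.

At a good point,

$$\Delta_j=i\tilde\beta(\mathcal D_{\mathcal B}v-\mathcal Dv)_j+\int_0^1\big[\mathcal N'(\Phi_a)-\mathcal N'(\psi_j+t\sigma v_j)\big]v_j\,dt .$$

The first term vanishes except at the two ends of the block, where its mean square is at most $C_K$. By Lemma 1, the $L^6$ norm of $\psi_j-\Phi_a$ given $X$ is at most $C_K\sqrt\sigma$. Since $\mathcal N'$ is quadratic, Hölder's inequality bounds the mean square of the second term by $C_K\sigma$.

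At a bad point,

$$|\Delta_j|\le1+|\tilde\beta|\,|(\mathcal Dv)_j|+C\,\frac{1+|\psi_j|^2}{N_j}.$$

Lemma 1 with $a=0$ gives $\langle|\psi_j|^4\mid X\rangle\le CN_j^2$. Hence the mean square of $\Delta_j$ given $X$ is at most $C$ inside a bad block and at most $C_K$ at its ends. Altogether,

$$\Big\langle\int_0^1\sum_j|\Delta_j|^2dz\Big\rangle\le M\Big(Cf+\frac{C_K}n+C_K\sigma\Big). \tag{28}$$

We use the following consequence of Girsanov's theorem [13, Proposition 1]. If $W$ is a standard real Brownian motion in $\mathbb R^d$ and $\theta$ is an adapted drift, then the law of $W+\int\theta\,dz$ has relative entropy at most $\frac12\langle\int|\theta|^2dz\rangle$ with respect to the law of $W$. In our normalization of complex Brownian motion the factor $\frac12$ becomes $1$.

Condition on $(X,B')$. Then $U$, $V$ and $v$ are fixed, $B''$ is still a Brownian motion, and $\Delta$ is adapted to $B''$. Let $\tilde P_{U,V}$ be the law at $z=1$ of the solution of eq. (27) with $\Delta=0$ and initial value $U$. It depends only on $(U,V)$. By pathwise uniqueness, $Y$ is obtained from the same solution map with $B''_j$ replaced by $B''_j+\int\Delta_j\,dz/\kappa_j$. Relative entropy $D$ does not increase under a measurable map. Therefore

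$$I(X;Y|U,V)\le I(X,B';Y|U,V)\le\big\langle D(P_{Y|X,B'}\,\|\,\tilde P_{U,V})\big\rangle\le\frac M\epsilon\Big(Cf+\frac{C_K}n+C_K\sigma\Big). \tag{29}$$

We substitute (22), (23), (26) and (29) into (25) and take the limit (5). Then we let $n\to\infty$, $K\to\infty$ and $\epsilon\to0$, in this order. The result is $\limsup\mathcal C/W_*\le\lambda+\hat\Psi_h(\tilde\gamma,\lambda)$ for every $\lambda>0$. Together with B.1 this proves eq. (15).

### B.3 Removal of the cutoff

By dominated convergence, $\Psi_h\to\Psi_0$ uniformly for bounded $\mu$. With (16) this gives $\sup_\mu|\Psi_h-\Psi_0|/(1+\mu)\to0$. Hence $\hat\Psi_h(\tilde\gamma,\lambda)\to\hat\Psi_0(\tilde\gamma,\lambda)$ for each $\lambda$.

The functions $\lambda+\hat\Psi_h$ are convex in $\lambda$ by eq. (12). The choice $\mu=0$ shows that

$$\lambda+\hat\Psi_0(\tilde\gamma,\lambda)\ge\lambda+\frac4{3\pi\sqrt\lambda}. \tag{30}$$

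If convex functions on $(0,\infty)$ converge pointwise to a finite function that tends to $+\infty$ at both ends, then their infima converge. Thus $c_h\to c_0$. ∎

## Appendix C

**Proof of Theorem 2.** By eqs. (17) and (18), it remains to find $\hat F$. The function $F$ increases on $(0,3)$ and decreases for $\mu>3$, and $F'(0)=F'(3)=0$. Differentiation gives

$$F'(\mu)^2=\frac{(2r-1)^2r^4(1-r)}{24(2-r)}.$$

For $\frac12<r<1$, the second derivative in $r$ of the logarithm of the right-hand side is

$$-\frac8{(2r-1)^2}-\frac4{r^2}-\frac1{(1-r)^2}+\frac1{(2-r)^2}<0 .$$

So on $[0,3]$ the function $F$ is first strictly convex and then strictly concave. It follows that $\mu F'-F+1$ starts at zero, increases, and then decreases to a negative value at $\mu=3$. It has a single root $\mu_0$ in $(0,3)$, which lies in the concave part. The tangent to $F$ at $\mu_0$ passes through $(0,1)$, and the stated form of $\hat F$ follows. ∎

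**Proof of Theorem 3.** By (16) and (30), the infimum in eq. (15) can be restricted to a compact set of $\lambda>0$ that does not depend on $\tilde\beta$. All estimates below are uniform on this set.

For bounded $\mu$ and small $k$, the matrix multiplying $\mu$ in eq. (20) has a non-zero off-diagonal element. Its eigenvalues are then simple, so the $\alpha_i$ are smooth up to $\mu=0$. We differentiate the equation $\alpha^2\det\Sigma-\alpha\operatorname{tr}\Sigma+1=0$ at $k=0$ and use eq. (11):

$$-\sum_i\alpha_i^{3/2}\,\partial_k\ln\alpha_i=\frac{4\mu^3}{15(3+\mu^2)}\cdot\frac{\alpha_2^{3/2}(6-\alpha_2)-\alpha_1^{3/2}(6-\alpha_1)}{\alpha_2-\alpha_1}=G(\mu).$$

The last equality follows from $\sqrt{\alpha_1\alpha_2}=r$ and $(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2=4+2r-2r^2$.

The function $t\mapsto w(e^t)$ has the Lipschitz derivative $(1-e^{-t})_+$, and

$$\int\Big(1-\frac{\lambda\omega^2}\alpha\Big)_+\omega^2\,d\omega=\frac4{15}\Big(\frac\alpha\lambda\Big)^{3/2}.$$

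Therefore, uniformly for bounded $\mu$,

$$\Psi_0(\mu,\lambda)=\frac{4F(\mu)}{3\pi\sqrt\lambda}-\tilde\beta\,\frac{G(\mu)}{15\pi\lambda^{3/2}}+O(\tilde\beta^2). \tag{31}$$

Let $\ell$ be the tangent line to $\hat F$ at $\tilde\gamma$. Then $F\le\ell$, with equality only on a set $\mathcal Z$. This set is $\{0,\mu_0\}$ for $\tilde\gamma\le\mu_0$, $\{\tilde\gamma\}$ for $\mu_0<\tilde\gamma<3$, and $\{3\}$ for $\tilde\gamma\ge3$. Let $\ell_1$ be the affine function equal to $G$ on $\mathcal Z$, taken constant if $\mathcal Z$ is one point. We claim that in cases (a) and (b)

$$\Psi_0(\mu,\lambda)\le\frac{4\ell(\mu)}{3\pi\sqrt\lambda}-\tilde\beta\,\frac{\ell_1(\mu)}{15\pi\lambda^{3/2}}+o(\tilde\beta)\qquad\text{uniformly in }\mu\ge0. \tag{32}$$

On a bounded interval this follows from (31): near $\mathcal Z$ the difference $G-\ell_1$ is small, and away from $\mathcal Z$ the difference $\ell-F$ has a positive lower bound. It remains to consider large $\mu$.

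In case (a) the slope of $\ell$ is positive, and (32) for large $\mu$ follows from (16). In case (b) we have $\alpha_2\le4$, so only frequencies with $\lambda\omega^2\le4$ contribute. For them $0\le k\le1$ when $\tilde\beta$ is small. Since $s\ge1/(C(1+\Omega^2))$ for real $\Omega$, we get $\alpha_1\le2/\operatorname{tr}\Sigma\le C/\mu$. Then

$$\Psi_0\le\frac{4(1+C\mu^{-1/2})}{3\pi\sqrt\lambda},$$

which implies (32) for large $\mu$, because $\ell=\sqrt{9/8}>1$.

For small $\tilde\beta$ the right-hand side of (32) is affine and non-decreasing in $\mu$, so it bounds $\hat\Psi_0$. The distribution on $\mathcal Z$ with mean $\min(\tilde\gamma,3)$ gives the matching lower bound by (31). Minimizing over $\lambda$ with the help of eq. (17), we find

$$c_0(\tilde\gamma,\tilde\beta)=c_0(\tilde\gamma,0)-\tilde\beta\,\frac{\ell_1(\tilde\gamma)}{10\hat F(\tilde\gamma)}+o(\tilde\beta).$$

This proves (a) and (b), since $G(0)=0$ and $G(3)/(10F(3))=41/150$.

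For (c), let $\tilde\beta<0$ and consider the level $\mu=m/|\tilde\beta|$. For $1\le|\omega|\le2$ and small $|\tilde\beta|$ we have $-\Omega^2=\omega^2(2m-\tilde\beta^2\omega^2)\ge m$. By Lemma 2(iii) we can fix $m$ so large that $\Psi_0(m/|\tilde\beta|,\lambda)\ge\Psi_0(3,\lambda)+1$ for all small $|\tilde\beta|$. We use this level with probability $(\tilde\gamma-3)|\tilde\beta|/m$, and $\mu=3$ otherwise. With eq. (31) this gives

$$c_0(\tilde\gamma,\tilde\beta)\ge c_0(\tilde\gamma,0)+\Big(\frac{41}{150}+\frac{\tilde\gamma-3}m\Big)|\tilde\beta|+o(\tilde\beta).$$

A left derivative therefore cannot equal the right derivative $-41/150$. ∎

**Proof of Theorem 4.** The lower bound in (a) follows from (30). Lemma 2(i) and eq. (13) give

$$\Psi_0\le\frac4{3\pi\sqrt\lambda}\cdot\frac{1+\sqrt{1+2\mu}}2 .$$

The right-hand side is concave and increasing in $\mu$, so it also bounds $\hat\Psi_0$. For $\tilde\beta\ge0$, Lemma 2(ii) allows us to replace the last fraction by $3/2$. Eq. (17) now gives both upper bounds.

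For (b), put

$$\Xi=\frac1{2\pi}\sqrt{\frac{2\tilde\gamma}{|\tilde\beta|}}=\Big(\frac{\tilde\gamma}{\pi^2y}\Big)^{1/3},\qquad \lambda=\frac{2|\tilde\beta|}t=\frac{\Xi\,y}t,\qquad \omega=x\sqrt{\frac{2\mu}{|\tilde\beta|}} .$$

Then $k=-2\mu x^2$, $\Omega^2=-4\mu^2x^2(1-x^2)$, and

$$\Psi_0(\mu,\lambda)=\Xi\sqrt{\frac\mu{\tilde\gamma}}\;J(\mu,t),\qquad J(\mu,t)=\sum_i\int_0^\infty w\Big(\frac{t\,\alpha_i(\mu,-2\mu x^2)}{4\mu x^2}\Big)dx .$$

By Lemma 2, as $\mu\to\infty$ we have $\alpha_1/\mu\to0$ and $\alpha_2/\mu\to4x\sqrt{(1-x^2)_+}$. For $\mu\ge1$ each integrand is at most $w(t/x^2)$. By dominated convergence,

$$J(\mu,t)\to J(t)=\int_0^1w\Big(\frac{t\sqrt{1-x^2}}x\Big)dx=\operatorname{arcsinh}t-\frac{\sqrt{1+t^2}-1}t .$$

For bounded $\mu$ we have $\Psi_0=o(\Xi)$ by (16). Concavity of $\sqrt\mu$ then shows that $(\lambda+\hat\Psi_0)/\Xi\to y/t+J(t)$ for each $t>0$.

These functions are convex in $1/t$, and the limit tends to $+\infty$ at both ends. As in B.3, the infima converge. The minimum of $y/t+J(t)$ is attained at $\sqrt{1+t^2}=1+y$ and equals $\operatorname{arccosh}(1+y)$. Hence $c_0\sim\Xi\operatorname{arccosh}(1+y)$, which is statement (b). ∎

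## References

[1] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, p. 10, 1949.

[2] I. S. Terekhov, A. V. Reznichenko, Ya. A. Kharkov, and S. K. Turitsyn, "Optimal input signal distribution and per-sample mutual information for nondispersive nonlinear optical fiber channel at large SNR," arXiv:1508.05774.

[3] I. S. Terekhov, A. V. Reznichenko, and S. K. Turitsyn, "Calculation of mutual information for nonlinear communication channel at large SNR," arXiv:1607.01184.

[4] A. V. Reznichenko, A. I. Chernykh, E. V. Sedov, and I. S. Terekhov, "Optimal input signal distribution for nonlinear optical fiber channel with small Kerr nonlinearity," arXiv:2106.11586.

[5] A. V. Reznichenko and V. O. Guba, "Path-integral approach to mutual information calculation for nonlinear communication channel with small second dispersion at large signal-to-noise power ratio," arXiv:2308.01092.

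[6] M. I. Yousefi, G. Kramer, and F. R. Kschischang, "Upper bound on the capacity of the nonlinear Schrödinger channel," arXiv:1502.06455.

[7] K. S. Turitsyn and S. K. Turitsyn, "Nonlinear communication channels with capacity above the linear Shannon limit," *Opt. Lett.*, vol. 37, p. 3600, 2012.

[8] G. Kramer, "Autocorrelation function for dispersion-free fiber channels with distributed amplification," arXiv:1705.00454.

[9] P. T. S. DeVore, D. Borlaug, and B. Jalali, "Enhancing the electrooptic effect using modulation instability," arXiv:1302.3234.

[10] R. S. Cheng and S. Verdú, "Capacity of root-mean-square bandlimited Gaussian multiuser channels," *IEEE Trans. Inf. Theory*, vol. 37, p. 453, 1991.

[11] S. Shamai and A. Lapidoth, "Bounds on the capacity of a spectrally constrained Poisson channel," *IEEE Trans. Inf. Theory*, vol. 39, p. 19, 1993.

[12] A. Carena, V. Curri, R. Gaudino, P. Poggiolini, and S. Benedetto, "New analytical results on fiber parametric gain and its effects on ASE noise," *IEEE Photon. Technol. Lett.*, vol. 9, p. 535, 1997.

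[13] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, p. 885, 2013.
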